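# Linear High-Order Tuners Are Optimal for Adversarial Regressors Below Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order tuners add momentum to the parameter update laws of adaptive control. They can be accelerated when the regressors are constant, and they can be kept stable when the regressors vary. This paper determines what any update law can achieve with time-varying regressors, short of storing a matrix. We allow every randomized algorithm that reads the regressors directly, performs unlimited computation, and retains $o(N^2)$ bits, where $N$ is the number of parameters.

For every class of time variations that is closed under rotations and direct sums, and under arbitrarily small sensor noise, the minimax error equals that of a linear tuner with fixed coefficients. For persistently exciting regressors of condition number $\kappa$ that are held for $q_1,q_2,\ldots$ rounds, this error is exactly $\prod_j 1/T_{q_j}\big(\frac{\kappa+1}{\kappa-1}\big)$, where $T_q$ is the Chebyshev polynomial. No such algorithm can be accelerated on constant features while remaining stable on adversarial ones. Finally, with exact data and regressors that change in every round, beating the error $\big(\frac{\kappa-1}{\kappa+1}\big)^n$ of $n$ gradient steps by any fixed factor requires $\Omega(N^2/(n^2\log n))$ bits in high dimension.

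## 1 Introduction

Online parameter estimation has two classical solutions. Gradient laws store a few vectors and slow down as the excitation becomes ill-conditioned. Recursive least squares is insensitive to conditioning but stores an $N\times N$ matrix. Momentum is the natural candidate for closing this gap, since for a fixed loss it reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$.

Gaudio et al. (2020) pursued this idea using the high-order tuner of Morse (1992). Their algorithm is stable for arbitrary regressors and nearly attains Nesterov's rate for constant ones. The two guarantees use different gains: stability requires $\gamma<1/16$, while the accelerated rate uses $\gamma>1/2$. Later work studied convergence under persistent excitation (Cui and Annaswamy, 2022), time-varying convex costs (Gibson et al., 2024), and tracking (Jin et al., 2026). The question behind this program is how much faster than a gradient law an inexpensive update can learn *while the regressors vary*.

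Known limits on acceleration restrict how the algorithm accesses the data. For a fixed matrix, Chebyshev rates are optimal given matrix-vector products (Nemirovsky, 1992; Dereziński et al., 2026). Time variation defeats acceleration for variably preconditioned conjugate gradients (Knyazev and Lashuk, 2007), for linear time-invariant methods (Lessard and Seiler, 2020), and for span-restricted methods on changing networks (Kovalev et al., 2021). Memory lower bounds in convex optimization also assume an oracle (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026). An adaptive law, however, sees the regressor itself. It may normalize by it, store it, sketch it, or build a preconditioner from it.

Lower bounds that allow such access are known in other settings. Dagan et al. (2019) showed that one-pass regression needs quadratic memory. For independent isotropic Gaussian regressors and subquadratic memory, Sharan et al. (2019) proved that $\Omega(N\log\log(1/\epsilon))$ samples are needed, and OpenAI (2026a,b) improved this to $\Omega(N\log(1/\epsilon))$. These results do not give the dependence on conditioning or on time variation.

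This paper shows that, below quadratic memory, direct access to adversarial regressors is worth no more than gradient evaluations combined linearly. Table 1 lists the resulting exact values.

**Table 1.** Minimax parameter error after $n$ rounds with $o(N^2)$ bits, in high dimension and with vanishing sensor noise. In the first three rows the condition number is at most $\kappa$, and $\rho_\kappa=\frac{\kappa-1}{\kappa+1}$.

| Hessians of the losses | Minimax error | Attained by |
|---|---|---|
| Constant | $1/T_n(1/\rho_\kappa)$ | Chebyshev momentum |
| Held for $q_1,\dots,q_J$ rounds | $\prod_j 1/T_{q_j}(1/\rho_\kappa)$ | Momentum, restarted at each switch |
| Changing every round (also with exact data) | $\rho_\kappa^n$ | Gradient descent |
| Any admissible class $\mathcal C$ | $\rho(\mathcal C)$, see (3) | Algorithm 1 |

The contributions are: (i) the optimality of linear tuners for every admissible class of time variations, (ii) the exact price of switching under persistent excitation, (iii) an incompatibility of acceleration and stability that applies to nonlinear algorithms, and (iv) a non-asymptotic proof that gradient descent is exactly optimal with noiseless data.

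## 2 Problem setting

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

An unknown $\theta^*\in\mathbb R^N$ with $\|\theta^*\|\le1$ generates scalar outputs $y=\phi^T\theta^*$. Samples arrive one at a time and are grouped into rounds $k=1,\dots,n$ of $N$ samples each. The regressors of round $k$ are the columns of $\Phi_k\in\mathbb R^{N\times N}$. The loss of that round is

$$L_k(\theta)=\tfrac12(\theta-\theta^*)^TH_k(\theta-\theta^*),\qquad H_k=\Phi_k\Phi_k^T. \tag{1}$$

The algorithm receives the exact outputs together with the columns of

$$\tilde\Phi_k=\Phi_k+\frac{\delta}{\sqrt N}Z_k, \tag{2}$$

where the $Z_k$ have independent standard Gaussian entries. The perturbation has operator norm about $2\delta$, and $\delta=0$ is the case of exact data.

**Definition 1.** An *$S$-bit algorithm* has a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the previous state, the current sample, its index, and an independent random seed that is not charged to memory. The estimate $\hat\theta$ is a function of the final state and the seed.

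This covers finite-precision implementations of normalized gradient laws, high-order tuners, resets, adaptive gains, limited-memory quasi-Newton methods, and low-rank sketches.

**Definition 2.** Let $\mathcal C$ be a family of tuples $(H_1,\dots,H_n)$ of matrices $0\preceq H_k\preceq I$, with tuples of all sizes allowed. It is *admissible* if it is closed under direct sums and under simultaneous orthogonal conjugation, and contains a tuple of scalars.

The following constraints, and their intersections, define admissible classes:

- persistent excitation, $H_k\succeq I/\kappa$;
- excitation over several rounds, $H_k+\dots+H_{k+\ell}\succeq I/\kappa$;
- bounded drift, $\|H_{k+1}-H_k\|\le\nu$;
- bounded relative variation, $H_k\preceq (1+\nu)H_l$;
- a prescribed pattern of equalities among the $H_k$, such as periodicity or dwell times.

The adversary fixes $\theta^*$ and all the $\Phi_k$ in advance, subject to $(H_1,\dots,H_n)\in\mathcal C$. We call this choice a *stream*. The minimax error is

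$$\mathcal R_N(\mathcal C,S,\delta)=\inf_{S\text{-bit algorithms}}\ \sup_{\text{streams}}\ \big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}.$$

**Remark 1.** A class constrains the losses, while the adversary chooses the factorization $\Phi_k$ and the order of its columns. Structure tied to a basis, such as sparsity or the shift structure of a transversal filter, is not admissible.

## 3 Algorithms based on a linear higher order tuner

For $w=\{k_1<\dots<k_\ell\}\subseteq\{1,\dots,n\}$, put $H_w=H_{k_\ell}\cdots H_{k_1}$, with $H_\emptyset=I$. Define

$$\rho(\mathcal C)=\min_{c:\ c_\emptyset=1}\ \sup_{H\in\mathcal C}\Big\|\sum_w c_wH_w\Big\|. \tag{3}$$

This minimizes a seminorm over a finite-dimensional affine space, so the minimum is attained.

**Algorithm 1 (Linear higher order tuner).**

1. Take a minimizer $c$ of (3), and set $z_w=0$ for all $w\neq\emptyset$.
2. On each sample $(\tilde\phi,y)$ of round $k$, add $\tilde\phi\,y$ to $z_{\{k\}}$. For every nonempty $w\subseteq\{1,\dots,k-1\}$, add $\tilde\phi\,\tilde\phi^Tz_w$ to $z_{w\cup\{k\}}$.
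3. Output the projection of $-\sum_{w\ne\emptyset}c_wz_w$ onto the unit ball.

With exact data, $z_{\{k\}}=-\nabla L_k(0)$ and $z_{w\cup\{k\}}=\nabla L_k(z_w)-\nabla L_k(0)$. Hence $z_w=H_w\theta^*$, and the error is at most $\|\sum_wc_wH_w\theta^*\|\le\rho(\mathcal C)$. The tuner keeps at most $2^n-1$ vectors, regardless of $N$. For the first three rows of Table 1, a three-term recurrence does the same job.

The estimates available to such tuners after $k$ rounds form the time-ordered Krylov space

$$\mathcal K_k(H,\theta)=\operatorname{span}\{H_w\theta:\ \emptyset\ne w\subseteq\{1,\dots,k\}\}.$$

It satisfies $\mathcal K_0=\{0\}$ and $\mathcal K_k=\mathcal K_{k-1}+H_k(\mathcal K_{k-1}+\mathbb R\theta)$.

**Proposition 1.** *For every admissible class,*

$$\rho(\mathcal C)=\sup_{H\in\mathcal C,\ \|\theta\|=1}\operatorname{dist}\big(\theta,\mathcal K_n(H,\theta)\big).$$

Thus fitting the coefficients to the instance gains nothing in the worst case. For a single matrix, the two sides correspond to the ideal and worst-case approximation problems of Greenbaum and Trefethen (1994).

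## 4 Optimality, acceleration and stability

Proofs for Sections 3 and 4 are in Appendix B. We begin with the main result.

**Theorem 1.** *Let $\mathcal C$ be admissible.*

*(a) There is a constant $C$, depending only on $\mathcal C$, such that for $N\ge2$ and $0\le\delta\le1$, Algorithm 1 can be run with $CN\log N$ bits and has error at most $\rho(\mathcal C)+C(\delta+N^{-1/2})$.*

*(b) For all $\delta,\eta>0$ there are $c>0$ and $N_0$ such that*

$$\mathcal R_N(\mathcal C,S,\delta)\ge\rho(\mathcal C)-\eta\qquad\text{whenever } N\ge N_0 \text{ and } S\le cN^2 .$$

Hence, if $S=o(N^2)$ and $S/(N\log N)\to\infty$, the minimax error tends to $\rho(\mathcal C)$ as $N\to\infty$ and then $\delta\downarrow0$. Part (b) follows from a statement about individual instances.

**Theorem 2.** *Let $0\preceq H_k\preceq I$ be $m\times m$ matrices, $h_k\in[0,1]$ scalars, and $\theta\in\mathbb R^m$ a unit vector. Let $\delta>0$, $N\ge4m$ and $d=\lfloor N/m\rfloor$, and fix a unit vector $s_0\in\mathbb R^d$. There is a random stream with the following properties.*

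*(a) Up to one orthogonal change of coordinates, its Hessians are $(H_k\otimes I_d)\oplus h_kI_{N-md}$ and its parameter is $(\theta\otimes s_0)\oplus0$.*

*(b) Every $S$-bit algorithm satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ \operatorname{dist}\big(\theta,\mathcal K_n(H,\theta)\big)^2\left[1-\frac2d-8\Big(1+\frac{32nm^2}{\delta^2}\Big)^m\frac S{d^2}\right].$$

**Remark 2.** The matrices $H_k$ need not commute. Any lower bound on the distance to the time-ordered Krylov space therefore becomes a lower bound for all algorithms with subquadratic memory.

For $\kappa>1$ and $q_1+\dots+q_J=n$, let $\mathcal C_\kappa(q_1,\dots,q_J)$ consist of the tuples with $I/\kappa\preceq H_k\preceq I$ that are constant on consecutive intervals of lengths $q_1,\dots,q_J$.

**Corollary 1.** *For $\mathcal C=\mathcal C_\kappa(q_1,\dots,q_J)$, the value in Theorem 1 is*

$$\rho(\mathcal C)=\prod_{j=1}^J\frac1{T_{q_j}(1/\rho_\kappa)},\qquad \rho_\kappa=\frac{\kappa-1}{\kappa+1}.$$

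**Remark 3.** It is exactly optimal to discard everything except the current estimate at each switch, even when the switching times are known in advance. For dwell time $q$, $\kappa\ge2$ and $\epsilon\le1/2$, error $\epsilon$ takes

$$\Theta\big((\kappa/q+\sqrt\kappa)\log(1/\epsilon)\big)$$

rounds. The accelerated rate is thus available only when the loss is held for order $\sqrt\kappa$ rounds. In contrast, least squares has error $O(\delta\sqrt\kappa)$ after one round.

The next result concerns acceleration and stability together. Call a stream *mixed* if $\mathbb R^N$ splits into two orthogonal subspaces, unknown to the algorithm and invariant under every $H_k$, as follows. On the first, $H_k$ is constant with spectrum in $[1/\kappa,1]$. On the second, it is arbitrary with $0\preceq H_k\preceq I$. Write $\theta^*=\theta^c+\theta^a$ for the corresponding components.

**Corollary 2.** *Let $\kappa>1$, $B\ge0$, $\delta>0$ and $1\le n\le\kappa/(6(B+1))$. There is $c>0$ such that, for all large $N$, no algorithm with $cN^2$ bits satisfies*

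$$\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\le\tfrac12\|\theta^c\|+B\|\theta^a\|$$

*on every mixed stream.*

**Remark 4.** Momentum halves the error on the constant features in $O(\sqrt\kappa)$ rounds if no other features are present. Requiring only bounded amplification on the adversarial features raises this to $\Omega(\kappa)$, which gradient descent already achieves.

## 5 Non-asymptotic lower bound with exact data

The constant $c$ in Theorem 1 depends on the class, the horizon and the noise level. For regressors that may change in every round, a different argument removes the noise and gives an explicit threshold. The proof is in Appendix C.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $N$ be even, $\kappa>1$, $n\ge1$, $0<\eta<1$ and $\Lambda=\log(3n/\eta)$. If*

$$S+N\Lambda\le\frac{c\,\eta^2N^2}{n^2\Lambda}, \tag{4}$$

*then*

$$\mathcal R_N\big(\mathcal C_\kappa(1,\dots,1),S,0\big)\ge(1-\eta)\Big(\frac{\kappa-1}{\kappa+1}\Big)^n .$$

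**Remark 5.** The update $\theta_k=\theta_{k-1}-\frac{2\kappa}{\kappa+1}\nabla L_k(\theta_{k-1})$, started at zero, has error at most $\rho_\kappa^n$. So Theorem 3 is sharp up to the factor $1-\eta$. In the hard stream all regressors have the same norm. Any $2N$ consecutive samples contain one round and meet at most three. The stream therefore also satisfies the usual sliding-window excitation condition, with bounds $1/\kappa$ and $3$.

**Remark 6.** Like the classical lower bounds for first-order methods, these results require the dimension to be large compared with the horizon. We do not prove Theorem 3 for horizons beyond (4), or Theorem 1(b) with $\delta=0$ for general classes.

# Appendix

**Organization.** Appendix A collects standard inequalities. Appendix B proves Proposition 1, Theorems 1 and 2, and the corollaries. Appendix C proves Theorem 3 and is independent of Appendix B. Each lower bound uses a fixed distribution over streams, so we condition on the seed and treat the algorithm as deterministic.

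## A Preliminaries

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathrm{KL}$ for relative entropy.

**(F1)** The Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F2)** Let $s$ be a random unit vector in $\mathbb R^d$ with relative entropy $K$ from the uniform law. If $0\preceq P\preceq I$, then

$$\mathbb E\,s^TPs\le(4K+2\operatorname{tr}P)/d .$$

Indeed, for uniform $s$ and standard Gaussian $g$, Jensen's inequality in $\|g\|^2$ gives

$$\mathbb Ee^{d\,s^TPs/4}\le\mathbb Ee^{g^TPg/4}=\det(I-P/2)^{-1/2}\le e^{\operatorname{tr}P/2}.$$

Now apply (F1).

**(F3)** Let $Z$ be a standard Gaussian array, and let $M$ be a function of $Z$ with at most $2^S$ values. Then, for every fixed array $A$,

$$\mathbb E\big\|\mathbb E[Z\mid M]\big\|_F^2\le2S,\qquad \mathbb E\big\langle\mathbb E[Z\mid M],A\big\rangle^2\le\|A\|_F^2 .$$

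For the first bound, (F1) shows that conditioning on an event of probability $p$ gives a mean of squared norm at most $2\log(1/p)$. The second is Jensen's inequality. This use of (F3) to bound Fisher information follows Barnes et al. (2020).

**(F4)** For a smooth positive function $f$ on the unit sphere of $\mathbb R^d$, $d\ge4$, with the uniform probability measure,

$$\int f\log\frac f{\int f}\le\frac1{2(d-2)}\int\frac{\|\nabla f\|^2}f\le\frac1d\int\frac{\|\nabla f\|^2}f$$

(Bakry and Émery, 1985). Such inequalities are used to bound mutual information by Aras et al. (2019).

**(F5)** A $d\times d$ standard Gaussian matrix satisfies $\mathbb E\|Z\|\le2\sqrt d$ and $\Pr(\|Z\|>3\sqrt d)\le e^{-d/2}$.

## B Optimality proofs

### B.1 Proof of Proposition 1

Let $\mathcal G$ be the set of Gram matrices $\Gamma=(\langle H_w\theta,H_{w'}\theta\rangle)_{w,w'}$ with $H\in\mathcal C$ and $\|\theta\|=1$. It is bounded. It is also convex, because $(H\oplus H',\sqrt t\,\theta\oplus\sqrt{1-t}\,\theta')$ realizes $t\Gamma+(1-t)\Gamma'$.

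Put $g(\Gamma)=\inf_{c_\emptyset=1}c^T\Gamma c$. This function is concave and nonnegative on $\overline{\mathcal G}$, and it equals $\operatorname{dist}(\theta,\mathcal K_n)^2$ on $\mathcal G$. The form $c^T\Gamma c$ is convex in $c$ and linear in $\Gamma$, and $\overline{\mathcal G}$ is compact. The minimax theorem gives

$$\rho(\mathcal C)^2=\inf_c\max_{\Gamma\in\overline{\mathcal G}}c^T\Gamma c=\max_{\Gamma\in\overline{\mathcal G}}g(\Gamma).$$

Let $\Gamma^*$ be a maximizer, and let $\Gamma_0$ lie in the relative interior of $\mathcal G$. For $0<t\le1$, the point $(1-t)\Gamma^*+t\Gamma_0$ belongs to $\mathcal G$ and has value at least $(1-t)g(\Gamma^*)$. Let $t\downarrow0$. ∎

### B.2 Following a vector through hidden rotations

The next lemma is a continuous version of pointer jumping (Nisan and Wigderson, 1993). Each speaker has access to every link but one, as in Viola and Wigderson (2009). The speakers' inputs overlap, so the usual independence between them is unavailable. The proof uses instead that their Fisher informations add.

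Let $G_0,\dots,G_{m-1}$ be independent Haar matrices in $SO(d)$, $d\ge4$, and put $s_{i+1}=G_is_i$. Write $G$ for the whole collection, and $G_{<j}$, $G_{>j}$, $G_{-j}$ for the matrices with index below, above and different from $j$.

Consider messages $M_1,\dots,M_L$ of $S$ bits each, with fixed *stages* $0\le j_1\le\dots\le j_L<m$, of the form

$$M_t=f_t\big(M_{<t},\ G_{<j_t},\ X_t(G_{>j_t})+\sigma Z_t\big). \tag{5}$$

Here the $f_t$ are measurable and the $Z_t$ are independent standard Gaussian arrays. Each $X_t$ is smooth and is 1-Lipschitz in each matrix argument, in Frobenius norm.

**Lemma 1.** *Let $\mathcal T_j$ be the list of messages of stage at most $j$, and let $I_j=I(s_{j+1};\mathcal T_j\mid G_{-j})$. Then*

$$I_j\le\frac{2S}d\Big(1+\frac{8L}{\sigma^2d}\Big)^j .$$

**Proof.** Given $G_{-j}$, the vector $s_j$ is fixed and $s_{j+1}$ is uniform. So $I_j$ is the expected relative entropy, from the uniform law, of $s_{j+1}$ given $(\mathcal T_j,G_{-j})$. The likelihood of $\mathcal T_j$ factors as

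$$p(\mathcal T_j\mid G)=\prod_{t:\ j_t\le j}p_t(M_t\mid M_{<t},G).$$

Factors of stage $j$ do not depend on $G_j$. In particular, $I_0=0$. Earlier factors depend on $G_j$ only through the mean of a Gaussian. Each is therefore either identically zero or smooth and positive in $G_j$.

*Step 1: from information to scores.* Fix $j$. Define the skew-symmetric matrix $\Omega_t$ by requiring, for all skew-symmetric $A$, that $\langle\Omega_t,A\rangle$ is the derivative of $\log p_t$ along the curve $G_je^{\tau A}$ at $\tau=0$. Put $\Omega=\sum_t\Omega_t$. Given $G$, the $\Omega_t$ are martingale differences, since each $p_t$ sums to one.

Fix $G_{-j}$. For a value $\mathcal T$ of the message list, let $f_{\mathcal T}(s)$ be the Haar average of $p(\mathcal T\mid G)$ over the fiber $\{G_j:G_js_j=s\}$.

For $u\perp s$, left multiplication by $e^{\tau(us^T-su^T)}$ moves $s$ in direction $u$ and carries the fiber measures to one another. This motion corresponds to $A=u's_j^T-s_ju'^T$ with $u'=G_j^Tu$, for which $\langle\Omega,A\rangle=2u^TG_j\Omega s_j$. Hence

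$$\nabla f_{\mathcal T}(s)=\mathbb E_{G_j}\big[\,2\,p(\mathcal T\mid G)\,G_j\Omega s_j\ \big|\ G_js_j=s\big].$$

Apply (F4) to each $f_{\mathcal T}$, use Cauchy–Schwarz on the last display, and sum over $\mathcal T$. Averaging over $G_{-j}$ and using orthogonality of martingale differences gives

$$I_j\le\frac4d\,\mathbb E\|\Omega s_j\|^2=\frac4d\sum_{t:\ j_t<j}\mathbb E\|\Omega_ts_j\|^2. \tag{6}$$

*Step 2: one message is informative in few directions.* Fix $t$ with $i=j_t<j$, and set

$$J_t=\mathbb E[\Omega_t^T\Omega_t\mid M_{<t},G].$$

By (5), $J_t$ is a function of $(M_{<t},G_{-i})$ alone. Differentiating the Gaussian density gives

$$\langle\Omega_t,A\rangle=\sigma^{-1}\big\langle\mathbb E[Z_t\mid M_{\le t},G],\ \dot X_t[A]\big\rangle,$$

where $\dot X_t[A]$ is the derivative of $X_t$ along $G_je^{\tau A}$. It satisfies $\|\dot X_t[A]\|_F\le\|A\|_F$.

The first part of (F3) now gives $\operatorname{tr}J_t\le2S/\sigma^2$. For a unit vector $s$, apply the second part to $A=us^T-su^T$ and sum over an orthonormal basis of vectors $u\perp s$. This gives $s^TJ_ts\le d/(2\sigma^2)$. Therefore $P_t=(2\sigma^2/d)J_t$ satisfies

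$$0\preceq P_t\preceq I,\qquad\operatorname{tr}P_t\le4S/d .$$

*Step 3: those directions miss $s_j$.* The vector $s_j$ is obtained from $s_{i+1}$ by a rotation determined by $G_{-i}$, and $M_{<t}$ is a prefix of $\mathcal T_i$. So, given $(M_{<t},G_{-i})$, the expected relative entropy of $s_j$ from the uniform law is at most $I_i$. By (F2),

$$\mathbb E\|\Omega_ts_j\|^2=\frac d{2\sigma^2}\,\mathbb E\,s_j^TP_ts_j\le\frac2{\sigma^2}\Big(I_i+\frac{2S}d\Big).$$

Substitution into (6) gives

$$I_j\le\frac{8L}{\sigma^2d}\max_{i<j}\Big(I_i+\frac{2S}d\Big).$$

By induction, $I_j+2S/d\le(2S/d)\big(1+8L/(\sigma^2d)\big)^j$. ∎

### B.3 Proof of Theorem 2

Let $\omega=\operatorname{dist}(\theta,\mathcal K_n)$. We may assume $\omega>0$, so that $\dim\mathcal K_n<m$. Choose orthonormal coordinates in $\mathbb R^m$ in which each $\mathcal K_k$ is spanned by the first $\dim\mathcal K_k$ basis vectors.

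*Factoring each round.* Let $\mathcal X=\mathcal K_{k-1}+\mathbb R\theta$. Take an orthonormal basis of $\mathbb R^m$ that lists first a basis of $(H_k^{1/2}\mathcal X)^\perp$ and then a basis of $H_k^{1/2}\mathcal X$. Multiplying it by $H_k^{1/2}$ gives $m$ vectors $v$ with $\|v\|\le1$ and $\sum vv^T=H_k$. They come in two consecutive groups.

- Vectors of the first group are orthogonal to $\theta$ and to $\mathcal K_{k-1}$. Give them stage $j=\dim\mathcal K_{k-1}$. They are supported on coordinates above $j$.
- Vectors of the second group lie in $H_k\mathcal X\subseteq\mathcal K_k$. Give them stage $j=\dim\mathcal K_k$. They are supported on coordinates at most $j$.

The stages are nondecreasing along the whole sequence.

*The stream.* Put $U_i=G_{i-1}\cdots G_0$, so that $s_i=U_is_0$. Set $\theta^*=(\theta_1s_1,\dots,\theta_ms_m,0)$. Replace each vector $v$ by the $d$ columns of the $N\times d$ matrix

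$$X=\begin{bmatrix}v_1U_1U_a^T\\ \vdots\\ v_mU_mU_a^T\\ 0\end{bmatrix},$$

where $a=m$ in the first group and $a=1$ in the second. End the round with the last $N-md$ coordinate vectors, scaled by $\sqrt{h_k}$. The change of coordinates $\operatorname{diag}(U_1,\dots,U_m,I)$ gives part (a). The outputs for the block $X$ are $X^T\theta^*=\langle v,\theta\rangle s_a$.

*The messages.* Let $M_t$ be the state of the algorithm after the $t$-th block.

A first-group block of stage $j$ has zero outputs. Its matrix $X$ depends only on $G_{>j}$. It is 1-Lipschitz in each of these matrices, because each occurs at most once in $U_iU_m^T$ and $\|v\|\le1$.

A second-group block of stage $j$, together with its outputs, is a function of $G_{<j}$. So is the final block of a round, to which we give stage $\dim\mathcal K_k$. For these blocks we take $X_t=0$ in (5) and let $f_t$ form the observed samples.

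Thus (5) holds with $L\le2nm$ and $\sigma^2=\delta^2/N\ge\delta^2/(2md)$. For $j=\dim\mathcal K_n$, Lemma 1 gives

$$I_j\le\frac{2S}d\Big(1+\frac{32nm^2}{\delta^2}\Big)^m .$$

*The error.* Let $W$ be the $N\times d$ matrix whose $i$-th block is $\omega^{-1}\theta_iU_iU_{j+1}^T$ for $j<i\le m$, and which is zero elsewhere. It has orthonormal columns, depends only on $G_{>j}$, and satisfies $W^T\theta^*=\omega s_{j+1}$.

Let $P$ be the orthogonal projector onto the span of $W^T\hat\theta$. It has rank at most one and is a function of $(\mathcal T_j,G_{-j})$. Then

$$\|\hat\theta-\theta^*\|^2\ge\|W^T\hat\theta-\omega s_{j+1}\|^2\ge\omega^2\big(1-s_{j+1}^TPs_{j+1}\big).$$

By (F2), $\mathbb E\,s_{j+1}^TPs_{j+1}\le(4I_j+2)/d$. This proves part (b). ∎

### B.4 Proof of Theorem 1

(a) By (F5), with probability at least $1-ne^{-N/2}$ every round has $\|\tilde\Phi_k-\Phi_k\|\le3\delta$. On this event $\|\tilde\Phi_k\|\le4$. Induction on $|w|$ then shows that all partial sums in Algorithm 1 are bounded by a constant $C_n$, and that $\|z_w-H_w\theta^*\|\le C_n\delta$.

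After each sample, round every stored coordinate to a multiple of $N^{-2}$ and clip it at a sufficiently large constant. Rounding adds at most $N^{-1/2}$ to a vector in one round, and at most $C_nN^{-1/2}$ after propagation. The state takes $O(2^nN\log(C_nN))$ bits. Outside the event, the error is at most 2 because of the final projection.

(b) By Proposition 1, choose $H\in\mathcal C$ and a unit vector $\theta$ with $\operatorname{dist}(\theta,\mathcal K_n)\ge\rho(\mathcal C)-\eta/2$. Apply Theorem 2 with a scalar tuple $(h_k)\in\mathcal C$. By admissibility, every resulting stream lies in $\mathcal C$. The size $m$ is fixed, so the bracket in Theorem 2 is as close to 1 as desired once $N$ is large and $S/N^2$ is small. ∎

### B.5 Proof of Corollary 1

The polynomial

$$T_q\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/T_q(1/\rho_\kappa)$$

equals 1 at $\lambda=0$ and is bounded by $1/T_q(1/\rho_\kappa)$ on $[1/\kappa,1]$. The ordered product of these polynomials over the $J$ intervals is feasible in (3). This gives the upper bound.

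For the lower bound we use the classical extremal measure. Let $\lambda_0,\dots,\lambda_q$ be the alternation points of the polynomial above, with Lagrange polynomials $\ell_i$. The numbers $\ell_i(0)$ alternate in sign, so $\sum_i|\ell_i(0)|=T_q(1/\rho_\kappa)$. Put $\mu_i=|\ell_i(0)|/T_q(1/\rho_\kappa)$. For every $p$ of degree at most $q$ with $p(0)=1$,

$$1\le\sum_i|\ell_i(0)|\,|p(\lambda_i)|\le T_q(1/\rho_\kappa)\Big(\sum_i\mu_i\,p(\lambda_i)^2\Big)^{1/2}. \tag{7}$$

We build an instance one interval at a time, maintaining a subspace $\mathcal V$ that contains the current Krylov space. Start with $\theta=1\in\mathbb R$ and $\mathcal V=\{0\}$.

For an interval of length $q$, let $e$ be the component of $\theta$ orthogonal to $\mathcal V$. Adjoin $q$ new coordinates, and extend the earlier matrices by the identity. This leaves the earlier Krylov spaces unchanged.

Let $\mathcal W$ be spanned by $e$ and the new coordinates. Define the new matrix $H$ to be the identity on $\mathcal W^\perp\supseteq\mathcal V$. On $\mathcal W$, give it eigenvalues $\lambda_i$, with eigenvectors chosen so that $e/\|e\|$ has squared coordinates $\mu_i$.

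After $q$ rounds with this matrix, the Krylov space lies in $\mathcal V'=\mathcal V+\operatorname{span}(He,\dots,H^qe)$. By (7),

$$\operatorname{dist}(\theta,\mathcal V')\ge\|e\|/T_q(1/\rho_\kappa).$$

Repeat for all the intervals and apply Proposition 1. ∎

### B.6 Proof of Corollary 2

Let $\lambda=1/\kappa$, and let $\mu$ be the product Bernoulli$(\lambda)$ law on $\{0,1\}^n$. Put $p=1-\mu(0)\le n/\kappa$.

Use one coordinate for the constant part, and one adversarial coordinate for each nonzero $x\in\{0,1\}^n$. Define

$$H_k=\operatorname{diag}\big(\lambda,(x_k)_x\big),\qquad \theta=\big(1,(\sqrt{p\,\mu(x)})_x\big),\qquad \zeta=\big(1,(-\sqrt{\mu(x)/p})_x\big).$$

For $w\ne\emptyset$,

$$\langle\zeta,H_w\theta\rangle=\lambda^{|w|}-\mathbb E_\mu\prod_{k\in w}x_k=0 .$$

Also $\langle\zeta,\theta\rangle=1-p$ and $\|\zeta\|^2=2$. Since $\|\theta^c\|=1$, $\|\theta^a\|=p$ and $(B+1)p\le1/6$,

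$$\operatorname{dist}(\theta,\mathcal K_n)\ge\frac{1-p}{\sqrt2}>\frac12+Bp=\frac12\|\theta^c\|+B\|\theta^a\| .$$

Normalize $\theta$ and apply Theorem 2. Its streams are mixed and preserve the norms of both components. The strict inequality therefore persists for large $N$ and small $S/N^2$. ∎

## C Proof of the lower bound with exact data

In this appendix $C$ denotes absolute constants. For a random vector $x$ in the unit ball $\mathbb B^d$, define its *deficiency* given $Y$ by

$$D(x\mid Y)=\log\operatorname{vol}(\mathbb B^d)-h(x\mid Y).$$

This is the expected relative entropy of its conditional law from the uniform law. It can only increase when more is conditioned on. For tuples of vectors we use the product of balls.

Fix $0<\xi\le1/2$ and put $\sigma=\xi/(4\sqrt d)$. Let $\pi$ be the law of $U+\sigma Z$, where $U$ is Haar in $O(d)$ and $Z$ is an independent standard Gaussian matrix. Let $\pi_\xi$ be the law obtained by conditioning on $\|\sigma Z\|\le\xi$. By (F5) and Markov's inequality, $d\pi_\xi/d\pi\le2$. Under $\pi_\xi$, all singular values lie in $[1-\xi,1+\xi]$.

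### C.1 Exchanging a matrix for its measurements

The next lemma says that learning $Gx$ exactly reveals little about $x$ once $G$ has been forgotten. It uses independent copies drawn from the posterior. Related multi-copy arguments appear in Drury (1984), Sharan et al. (2019) and OpenAI (2026b). The bound in the last of these has an additive term of order $d$, whereas we need a loss of $o(d)$.

**Lemma 2.** *Let $(G,x,M)$ have any joint law with $G\sim\pi_\xi$ and $x\in\mathbb B^d$. For every integer $1\le r\le d/2$,*

$$D(x\mid Gx,M)\le\Big(1+\frac{4r}d\Big)D(x\mid G,M)+\frac{I(G;M)}r+Cr\log\frac d{r\xi}.$$

**Proof.** Write $D=D(x\mid G,M)$, and assume the right side is finite. Let $X=[x_1,\dots,x_r]$ consist of conditionally independent copies of $x$ given $(G,M)$, and put $W=GX$. Subadditivity of entropy gives

$$r\,D(x\mid Gx,M)\le D(X\mid W,M)=rD+I(X;W\mid M)-I(X;G\mid M). \tag{8}$$

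Write the QR factorization $X=QR$, where $Q$ has orthonormal columns and $R$ is $r\times r$ with positive diagonal.

Put $\zeta=\xi\sqrt{r/d}\le1/2$. Let $\Delta$ be an independent $r\times r$ Gaussian matrix with entry variance $\zeta^2/(16r)$, conditioned on $\|\Delta\|\le\zeta$. This event has probability at least $1/2$. Hence $\mathbb E\Delta=0$ and $h(\Delta)\ge r^2\log(\zeta/(C\sqrt r))$.

Define $\tilde R=(I+\Delta)^{-1}R$. Then

$$I(X;W\mid M)\le I(X;\tilde R\mid M)+I(X;W\mid\tilde R,M). \tag{9}$$

*The first term in (9).* Since $\|\tilde R\|_F^2\le4r$, we have $h(\tilde R)\le r^2\log(C/\sqrt r)$. Matrix inversion at $A$ has Jacobian $|\det A|^{-2r}$, and right multiplication by $R$ has Jacobian $(\det R)^r$. So

$$h(\tilde R\mid X,M)\ge h(\Delta)-Cr^2+r\,\mathbb E\log\det R,$$

and therefore

$$I(X;\tilde R\mid M)\le r^2\log(C/\zeta)+r\sum_{i=1}^r\mathbb E\log(1/R_{ii}).$$

The entry $R_{ii}$ is the distance from $x_i$ to the span of its predecessors, which has codimension $k>d/2$. For a uniform point of $\mathbb B^d$ and any such subspace,

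$$\mathbb E\operatorname{dist}^{-d/4}\le\frac{\operatorname{vol}(\mathbb B^{d-k})\operatorname{vol}(\mathbb B^k)}{\operatorname{vol}(\mathbb B^d)}\cdot\frac k{k-d/4}\le2^{1+d/2}.$$

Applying (F1) conditionally on $(G,M,x_1,\dots,x_{i-1})$ gives $\mathbb E\log(1/R_{ii})\le4D/d+3$. Thus

$$I(X;\tilde R\mid M)\le r^2\log(C/\zeta)+4r^2D/d. \tag{10}$$

*The second term in (9).* Let $g$ be the density of $G'Q$ for $G'\sim\pi$. By rotation invariance it does not depend on $Q$. For invertible $A$, put $g_A(W)=|\det A|^{-d}g(WA^{-1})$. Then $g_R$ is the density of $G'X$ for fixed $X$. Using $g_{\tilde R}$ as a reference law,

$$I(X;W\mid\tilde R,M)\le\mathbb E\,\mathrm{KL}(P_{W\mid X,M}\,\|\,g_R)+\mathbb E\log\frac{g_R(W)}{g_{\tilde R}(W)}. \tag{11}$$

By data processing, the first summand is at most

$$\mathbb E\,\mathrm{KL}(P_{G\mid X,M}\,\|\,\pi)\le\log2+I(G;M)+I(G;X\mid M). \tag{12}$$

With $V=GQ$, the second summand equals

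$$\mathbb E\big[\log g(V)-\log g(V+V\Delta)-d\log\det(I+\Delta)\big].$$

Since $g$ is a Gaussian convolution, $\log g(V)+\|V\|_F^2/(2\sigma^2)$ is convex. Also $-\log\det(I+\Delta)\le-\operatorname{tr}\Delta+r\zeta^2$. Using $\mathbb E\Delta=0$ and $\|V\|\le2$, the second summand is at most

$$\frac{4r\zeta^2}{2\sigma^2}+dr\zeta^2\le33r^2. \tag{13}$$

Insert (9)–(13) into (8). The terms $I(X;G\mid M)$ cancel, and division by $r$ gives the claim. ∎

### C.2 Proof of Theorem 3

Let $d=N/2$ and $\rho=\rho_\kappa$, and put $\tau=\tan(\arccos\rho)/(1-\xi)$. The parameters $\xi$ and $r$ are chosen below.

*The regressors.* We construct orthogonal frames $O_k=[E_k\ F_k]$, $k=0,\dots,n$, with $E_k,F_k\in\mathbb R^{N\times d}$, backward in time. Let $O_n$ be Haar. Given $O_k$, draw an independent $G_k\sim\pi_\xi$. Choose $O_{k-1}$ uniformly among the frames satisfying

$$\operatorname{range}E_{k-1}=\operatorname{range}(E_k+\tau F_kG_k). \tag{14}$$

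The frames form a Markov chain. The matrix $G_k$ is independent of $O_k$ and is determined by $(O_{k-1},O_k)$.

Round $k$ presents

$$\Phi_k=(1+\rho)^{-1/2}\,[F_{k-1}\ \ F_k].$$

The tangents of the principal angles $\psi_i$ between $\operatorname{range}E_{k-1}$ and $\operatorname{range}E_k$ are the singular values of $\tau G_k$. Hence

$$\rho\,\frac{1-\xi}{1+\xi}\le\cos\psi_i\le\rho. \tag{15}$$

The eigenvalues of $H_k$ are $(1\pm\cos\psi_i)/(1+\rho)$. They lie in $[1/\kappa,1]$, as required.

*The parameter.* Independently of the frames and of each other, draw $x_0$ uniformly from $\mathbb B^d$ and $p_0$ uniformly from $\xi\mathbb B^N$. Set

$$e_0=(1-\xi)E_0x_0,\qquad\theta^*=p_0+e_0,$$

so that $\|\theta^*\|\le1$. For $k\ge1$, define

$$e_k=E_kE_k^Te_{k-1},\qquad p_k=\theta^*-e_k,\qquad x_k=\frac{E_k^Te_k}{(1-\xi)\rho^k}.$$

Then $x_k=\rho^{-1}E_k^TE_{k-1}x_{k-1}$. By (15), this map is a contraction with absolute determinant at least $e^{-3\xi d}$. In particular, $x_k\in\mathbb B^d$. By (14),

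$$p_k=p_{k-1}+(1-\xi)\rho^k\tau F_kG_kx_k. \tag{16}$$

*The recursion.* Let $m_k$ be the state of the algorithm halfway through round $k$, and let $m_0$ be its initial state. Put

$$V_k=(m_k,O_k,p_k),\qquad D_k=D(x_k\mid V_k).$$

Then $D_0=0$. Since $F_k^T\theta^*=F_k^Tp_k$, the state $m_{k+1}$ is a function of $V_k$. For the same reason, $\hat\theta$ is a function of $V_n$.

Apply Lemma 2 with $G=G_k$, $x=x_k$ and $M=(m_k,O_k,p_{k-1})$. We need three estimates.

1. By (16), $V_k$ is a function of $(G_kx_k,M)$. So $D_k\le D(x_k\mid G_kx_k,M)$.

2. The pair $(G_k,M)$ is a function of $(V_{k-1},O_k)$. By the Markov property, $O_k$ is independent of $x_{k-1}$ given $V_{k-1}$. With the determinant bound, this gives
$$D(x_k\mid G_k,M)\le D(x_k\mid V_{k-1},O_k)\le D_{k-1}+3\xi d .$$

3. The vector $p_{k-1}$ lies in $2\mathbb B^N$. Given the frames and $x_0$, it is a translate of $p_0$. Hence $I(G_k;p_{k-1}\mid O_k)\le N\log(2/\xi)$. Since $G_k$ is independent of $O_k$ and $m_k$ has $S$ bits,
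$$I(G_k;M)\le S+N\log(2/\xi).$$

Together these give

$$D_k\le\Big(1+\frac{4r}d\Big)(D_{k-1}+3\xi d)+\frac{S+N\log(2/\xi)}r+Cr\log\frac d{r\xi}. \tag{17}$$

*Choice of parameters.* Take $\xi=c_1\eta/n$ and $r=\lfloor\xi d/\Lambda\rfloor$, where $c_1$ is a small absolute constant. Condition (4) implies $N\ge n^2\Lambda^2/(c\eta^2)$. For $c$ small compared with $c_1$, it follows that $1\le\xi d/(2\Lambda)\le r\le d/2$.

Moreover $(1+4r/d)^n\le2$, and both logarithms in (17) are at most $C\Lambda\log(1/c_1)$. Iterating (17) and using (4),

$$D_n\le C\log(1/c_1)\Big(c_1+\frac c{c_1}\Big)\eta d\le\frac{\eta d}3,$$

where we choose first $c_1$ and then $c$ sufficiently small.

*The error.* Put $\hat x=E_n^T(\hat\theta-p_n)/((1-\xi)\rho^n)$. This is a function of $V_n$, and

$$\|\hat\theta-\theta^*\|\ge(1-\xi)\rho^n\|\hat x-x_n\| .$$

The Gaussian law maximizes entropy for a given second moment. Combining this with Stirling's formula for $\operatorname{vol}(\mathbb B^d)$,

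$$\mathbb E\|\hat x-x_n\|^2\ge\frac d{2\pi e}\,e^{2h(x_n\mid V_n)/d}\ge\Big(1-\frac{C\log d}d\Big)e^{-2D_n/d}.$$

Since $d\ge1/(2c\eta^2)$, both $C(\log d)/d$ and $\xi$ are at most $\eta/3$. Therefore

$$\big(\mathbb E\|\hat\theta-\theta^*\|^2\big)^{1/2}\ge(1-\eta/3)^3\rho^n\ge(1-\eta)\rho^n .$$

This bound holds on average over the random stream, so it holds for some fixed stream in $\mathcal C_\kappa(1,\dots,1)$. ∎
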